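\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\asinh}{asinh}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{\mathcal T}
\newcommand{\eps}{\varepsilon}

\title{Fourier Residual Networks Can Be Trained\\ to Spectral Accuracy, but Not Greedily}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fourier residual networks can represent a function with a jump to spectral accuracy. The known construction is one-dimensional and needs the position of the jump, and it was left open whether training can reach the same accuracy. We show that it can. A single linear program, given random point values, trains such a network to spectral accuracy for piecewise-smooth functions in any dimension, with unknown curved interfaces, corners and junctions. At finite smoothness its rate is minimax optimal, up to logarithms, over the sampling distributions satisfying a margin condition. For a single interface, a ridge regression followed by a support vector machine gives this rate at logarithmic depth. We also prove a barrier for the block-by-block training now in use. At any fixed width it cannot improve on the exponent of the Fourier series, except for special targets. For generic jumps in two or more dimensions, it stays algebraic even if widths and frequencies grow polynomially.
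\end{abstract}

\section{Introduction}

Two questions must be answered before a deep network can serve as a spectral method for discontinuous functions: i) do accurate networks of small size exist, and ii) can they be computed from data? Davis, Motamed and Runborg \cite{DMR} answered the first for Fourier residual networks on an interval. If $f$ is piecewise $C^m$ with one known breakpoint, they obtain an $L^2$-error $O(2^{-L/2}+W^{-m+1/2})$ at depth about $L$ and width about $W$. For piecewise-$C^\infty$ targets this is \emph{spectral convergence}: the error is $O(N^{-p})$ for every $p$, where $N$ is the number of neurons.

They left the second question open, and their experiments point both ways. The block-by-block algorithm of \cite{DGM} converged exponentially for the sign function, but more slowly than predicted for
\begin{equation}\label{test}
f(x)=1+x\quad(-1\le x\le0),\qquad f(x)=1+\cos\pi x\quad(0<x\le1).
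\end{equation}
They also asked about higher dimensions, and about frequencies that do not depend on the positions of the jumps. This work addresses all three problems.

In classical approximation, high order is usually restored once the singular set has been located \cite{GS}. In several variables, locating it is the main difficulty. The rational approximations of \cite{BHH} take the singular curves as known, and the method of \cite{Le} finds them by nonlinear least squares. The closest convex method is that of Henrion, Korda and Lasserre \cite{HKL}, who use semidefinite programming to write $f(x)$ as the minimizer of a polynomial $p(x,\cdot)$. They prove an a posteriori generalization bound and leave the optimal convergence rate open.

In neural network approximation, deep ReLU networks have optimal approximation rates for piecewise-smooth functions \cite{PV}, and nearly optimal statistical rates \cite{IF}. The least-squares estimator in \cite{IF}, however, is a global minimizer of a nonconvex problem. For other architectures there are networks whose intermediate outputs converge geometrically \cite{ZSX}, but these are constructed rather than trained.

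Our main result, Theorem~\ref{thm:main}, is that one linear program suffices. From $n$ samples it produces a Fourier residual network with bounded amplitudes, polylogarithmic depth, and frequencies independent of the target. For piecewise-$C^m$ functions on a $d$-dimensional cube with transversal interfaces, the mean squared error is $n^{-m/(m+d)}$ up to logarithms. No interface is ever located, and the algorithm does not need to know how many there are. Theorem~\ref{thm:one} reduces the depth to $O(\log n)$ for a single interface, which covers the whole class studied in \cite{DMR}. We know of no earlier convex training method with such guarantees.

Theorems~\ref{thm:fixed} and~\ref{thm:grow} show why a different method is needed. For the target \eqref{test}, block-by-block training at fixed width has error at least $L^{-1/2}(\log L)^{-2}$ at infinitely many depths $L$, under a mild growth condition on the frequencies acting on the state. Imperfect frequency sampling and Tikhonov regularization were suggested in \cite{DMR} as possible causes of the slow convergence. The barrier holds with any regularization, including none, and with any rule for choosing the frequencies within that condition.

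Several ingredients are borrowed. We use Newman's rational approximation of the sign function \cite{Ne}. Linear programming for rational approximation goes back to \cite{CL}, and it was combined with Newman's construction to learn intersections of halfspaces in \cite{KOS}. Fitting a quadratic equation to a discontinuous function by least squares, with an index function to select the root, was proposed in \cite{He}. Exponentially convergent composite approximations of roots appear, for example, in \cite{YDW}. The new elements are a convex loss that tolerates samples too close to the interfaces to be resolved, a proof that the root index can be learned by a convex problem, and division with only a scalar state.

Section~\ref{sec:nets} recalls the architecture and its training. Section~\ref{sec:greedy} proves the barrier for block-by-block training. Section~\ref{sec:convex} presents and analyzes the convex methods, and Section~\ref{sec:end} concludes.

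\section{Fourier Residual Networks}\label{sec:nets}

Let $\Omega=[-1,1]^d$. A Fourier residual network (Fourier ResNet) \cite{Ka,DGM,DMR} is given by $u_0=0$ and
\begin{gather*}
u_\ell(x)=u_{\ell-1}(x)+g_\ell(x)+h_\ell(u_{\ell-1}(x)),\\
g_\ell(x)=\Re\sum_{k=1}^{W_\ell}c_{\ell,k}e^{i\omega_{\ell,k}\cdot x},\qquad
h_\ell(y)=\Re\sum_{k=1}^{W_\ell}c'_{\ell,k}e^{i\omega'_{\ell,k}y},
\end{gather*}
with $h_1=0$. The amplitudes $c,c'$ are complex. The input frequencies $\omega\in\R^d$ and the state frequencies $\omega'\in\R$ are real. We call $g_\ell$ the input branch and $h_\ell$ the state branch. The depth is the number of blocks and the width is $\max_\ell W_\ell$. With $\|\cdot\|$ the norm of $L^2(\Omega)$, we write
\[
\Lambda_\ell=\max_k|\omega'_{\ell,k}|,\qquad \eps_\ell=\|f-u_\ell\|.
\]

Block-by-block training \cite{DGM} freezes $u_{\ell-1}$, samples the frequencies of the next block, and finds its amplitudes by least squares. In the limit of infinitely many uniform samples, the amplitudes minimize $\|f-u_\ell\|^2+\lambda_\ell(|c_\ell|^2+|c'_\ell|^2)$ for some $\lambda_\ell\ge0$. Multiplying them by $t$ and differentiating at $t=1$ gives $\langle f-u_\ell,u_\ell-u_{\ell-1}\rangle\ge0$. Equivalently,
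\begin{equation}\label{greedy}
\|u_\ell-u_{\ell-1}\|^2\le\eps_{\ell-1}^2-\eps_\ell^2 .
\end{equation}
This is the only property of the algorithm that we use. It also holds if each block is optimized globally, over frequencies as well as amplitudes.

\section{A Motivating Example: Block-by-Block Training}\label{sec:greedy}

This section concerns one training run, continued indefinitely. Both of its theorems rest on the fact that a jump cannot be resolved unless the blocks move intermediate values of the state by an infinite total amount.

\begin{lemma}\label{lem:freeze}
Let $U\subset\Omega$ be an open ball, $y_0\in\R$ and $\kappa>0$. Suppose that $|f-y_0|\ge3\kappa$ a.e.\ in $U$, and that $f-y_0$ takes each sign on a subset of $U$ of positive measure. Put
\[
\mu_\ell=\sup\{|g_\ell(x)+h_\ell(y)|:\ x\in U,\ |y-y_0|\le2\kappa\}.
\]
If $\eps_\ell\to0$, then $\sum_\ell\mu_\ell=\infty$.
\end{lemma}
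\begin{proof}
Otherwise choose $\ell_0$ so large that $\sum_{\ell>\ell_0}\mu_\ell\le\kappa$ and $u_{\ell_0}-y_0$ changes sign in $U$. By continuity, $V=\{x\in U:|u_{\ell_0}-y_0|<\kappa\}$ is open and nonempty. By induction, $|u_\ell-y_0|\le2\kappa$ on $V$ for all $\ell\ge\ell_0$. Hence $\eps_\ell^2\ge\kappa^2|V|$, a contradiction.
\end{proof}

\subsection{Fixed width}

An \emph{exponential polynomial} is a finite sum $\sum_jp_j(t)e^{i\lambda_jt}$ with polynomials $p_j$ and real $\lambda_j$. It is an \emph{exponential sum} if the $p_j$ are constants.

\begin{definition}
A function $f$ on $[-1,1]$ is \emph{resonant} if $h\circ f=g$ a.e.\ for some exponential polynomials $g$ and $h$, with $h$ nonconstant.
\end{definition}

\begin{theorem}\label{thm:fixed}
Let $d=1$, and let $f$ be $C^2$ up to the endpoints on $(-1,0)$ and on $(0,1)$. Suppose that $f(0^-)\ne f(0^+)$, that $f''\not\equiv0$, and that $f$ is not resonant. Then every infinite Fourier ResNet satisfying \eqref{greedy}, with $\sup_\ell W_\ell<\infty$ and $\Lambda_\ell=O(\sqrt\ell)$, has
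\[
\sum_{\ell\ge1}\frac{\eps_\ell}{\sqrt\ell}=\infty .
\]
In particular, $\eps_\ell\ge\ell^{-1/2}(\log\ell)^{-2}$ for infinitely many $\ell$.
\end{theorem}

The amplitudes and input frequencies are unrestricted. By the Borel--Cantelli lemma, the condition on $\Lambda_\ell$ holds almost surely if the state frequencies come from a fixed distribution of finite variance. It still holds after a bounded number of Gaussian Metropolis steps from such a draw. The exponent $1/2$ is sharp, since adding one term of the Fourier series per block gives $\eps_\ell=O(\ell^{-1/2})$.

\begin{remark}
The theorem separates the two experiments of \cite{DMR}. The sign function is resonant, because $\sin(\pi\sgn x)=0$. The function \eqref{test} is not. Indeed, resonance and analytic continuation would give $h(1+x)=h(1+\cos\pi x)$ for all $x$. If $h-h(0)$ has a zero of order $j\ge1$ at $0$, the two sides take the value $h(0)$ at $x=-1$ to orders $j$ and $2j$, which is impossible.
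\end{remark}

We show that a block that is small in $L^2$ is uniformly small. We start with a compactness statement.

\begin{lemma}\label{lem:profile}
Let $v_n$ be exponential sums with a bounded number of terms, uniformly bounded on an interval $I$ of positive length. Along a subsequence,
\[
v_n(t)=\sum_{j\ge0}e^{i\lambda_{j,n}t}\big(p_j(t)+o(1)\big)\quad\text{locally uniformly on }\R .
\]
The sum is finite, the $p_j$ are exponential polynomials, $\lambda_{0,n}=0$, the other $\lambda_{j,n}$ are frequencies of $v_n$, and $|\lambda_{j,n}-\lambda_{k,n}|\to\infty$ for $j\ne k$.
\end{lemma}
\begin{proof}
We may take $I$ bounded. Pass to a subsequence along which all frequencies and their differences converge in $[-\infty,\infty]$. Grouping frequencies at bounded distance gives $v_n=\sum_je^{i\lambda_{j,n}t}p_{j,n}$. Each $p_{j,n}$ solves a monic linear differential equation of fixed order whose characteristic roots are imaginary and convergent.

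Let $a_n$ be the largest modulus among the initial data of the $p_{j,n}$ at $0$. If $a_n$ is bounded, a further subsequence has the stated form. If $a_n\to\infty$ along a subsequence, the same argument applies to $v_n/a_n$, with limits $p_j$ not all zero. The Riemann--Lebesgue lemma then gives $\|v_n/a_n\|^2_{L^2(I)}\to\sum_j\|p_j\|^2_{L^2(I)}>0$, contradicting boundedness.
\end{proof}

\begin{lemma}\label{lem:nik1}
Let $f$ be as in Theorem~\ref{thm:fixed}. Fix $W$ and a compact interval $I$ of positive length. There is a constant $C$ such that, for every block $(g,h)$ of width $W$ with state frequencies at most $\Lambda$ in modulus, and every $u$ with $(1+\Lambda)\|u-f\|\le1/C$,
\[
\sup_{x\in\Omega,\ y\in I}|g(x)+h(y)|\le C\|g+h\circ u\| .
\]
\end{lemma}
\begin{proof}
Otherwise there are $g_n,h_n,u_n$ for which the supremum equals $1$, while $\|g_n+h_n\circ u_n\|\to0$ and $(1+\Lambda_n)\|u_n-f\|\to0$. Moving a constant from $h_n$ to $g_n$, we may assume $h_n(y_0)=0$ at a fixed $y_0\in I$. Then $|g_n|\le1$ on $\Omega$ and $|h_n|\le2$ on $I$.

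Lemma~\ref{lem:profile} gives data $(\lambda_{j,n},p_j)$ for $h_n$ and $(\nu_{k,n},q_k)$ for $g_n$. Both $u_n-f$ and $\lambda_{j,n}(u_n-f)$ tend to zero in measure. Therefore so does
\[
\Sigma_n=\sum_je^{i\lambda_{j,n}f}p_j(f)+\sum_ke^{i\nu_{k,n}x}q_k(x).
\]
Since $\Sigma_n$ is uniformly bounded, $\|\Sigma_n\|\to0$.

Take a compact interval $I'$ of positive length on which $f''\ne0$, and let $j\ne0$. The phase of the $j$th term differs from that of any other term by a function whose second derivative tends to infinity in modulus, uniformly on $I'$. By van der Corput's lemma, this term is asymptotically orthogonal in $L^2(I')$ to all the others. Thus $p_j(f)=0$ on $I'$, and so $p_j\equiv0$.

The weak limit of $\Sigma_n$ is now $p_0(f)+q_0$, which must vanish. Since $f$ is not resonant, $p_0$ is constant, and $p_0(y_0)=\lim h_n(y_0)=0$. Finally, $\sum_k\|q_k\|^2=\lim\|\Sigma_n\|^2=0$. Hence $g_n\to0$ on $\Omega$ and $h_n\to0$ on $I$ uniformly, a contradiction.
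\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:fixed}.}
Suppose the series converges. Since $\eps_\ell$ is nonincreasing, $\sum_j2^{j/2}\eps_{2^j}<\infty$, and in particular $\sqrt\ell\,\eps_\ell\to0$. As in Bernstein's theorem on absolutely convergent Fourier series, \eqref{greedy} and the Cauchy--Schwarz inequality give
\[
\sum_{2^j<\ell\le2^{j+1}}\|u_\ell-u_{\ell-1}\|\le2^{j/2}\eps_{2^j}.
\]
Take $y_0=\frac12(f(0^-)+f(0^+))$, with $\kappa$ and $U\ni0$ small. Since $(1+\Lambda_\ell)\eps_{\ell-1}\to0$, Lemma~\ref{lem:nik1} gives $\mu_\ell\le C\|u_\ell-u_{\ell-1}\|$ for large $\ell$. So $\sum\mu_\ell<\infty$, contrary to Lemma~\ref{lem:freeze}.\qed

\subsection{Growing width}

In higher dimensions, widening the blocks does not restore spectral convergence.

\begin{theorem}\label{thm:grow}
Let $d\ge2$. Near an interior point $x^*$ of $\Omega$, let $f=f_\pm$ where $\pm\phi>0$, with $f_\pm,\phi\in C^2$. Suppose that $\phi(x^*)=0$, that $f_+(x^*)\ne f_-(x^*)$, and that $\nabla f_+,\nabla f_-,\nabla\phi$ are pairwise linearly independent at $x^*$. Then every infinite Fourier ResNet with nonincreasing errors has
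\[
\sum_{\ell\ge1}(W_\ell+\Lambda_\ell)^{6(d+2)}\,\eps_{\ell-1}=\infty .
\]
In particular, if $W_\ell$ and $\Lambda_\ell$ grow at most polynomially, the convergence is not spectral.
\end{theorem}

The hypothesis is generic. It holds, for instance, for $f=x_1+(1+x_2)\mathbf 1_{x_2>0}$. The mechanism is that $h\circ f$ has a kink at the interface unless $h'$ vanishes at the two one-sided values of $f$, and $g$ cannot cancel a kink. We quantify this with two inequalities from \cite{Er}.

\begin{proposition}[Theorems 2.3 and 9.1 in \cite{Er}, rescaled]\label{prop:Er}
Let $v$ be an exponential sum with $n$ terms and frequencies at most $\Lambda$ in modulus. On any bounded interval $I$,
\[
\|v\|_{L^\infty(I)}\le\frac{\pi n}{2|I|^{1/2}}\|v\|_{L^2(I)},\qquad
\|v'\|_{L^\infty(I)}\le C\Big(\frac{n^{5/2}}{|I|}+n^{1/2}\Lambda\Big)\|v\|_{L^\infty(I)} .
\]
\end{proposition}

Splitting the integral in the first inequality shows that
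\begin{equation}\label{remez}
|v|\le\eta\ \text{ on $I$ outside a set of length }\frac{|I|}{5n^2}
\quad\Longrightarrow\quad |v|\le3n\eta\ \text{ on }I .
\end{equation}

\begin{lemma}\label{lem:nik2}
Let $f$ be as in Theorem~\ref{thm:grow}. There are a ball $U$ centered at $x^*$, an open interval $I\ni f_-(x^*)$ and a constant $c>0$ with the following property. Let $(g,h)$ be a block of width $W$ with state frequencies at most $\Lambda$ in modulus, and put $\delta=c(W+\Lambda)^{-6}$. If $\|u-f\|\le\delta^{d+2}$, then
\[
\sup_{x\in U,\ y\in I}|g(x)+h(y)|\le\delta^{-d-2}\|g+h\circ u\| .
\]
\end{lemma}
\begin{proof}
Put $N=W+\Lambda$. Every exponential sum below has at most $3N$ terms. The constants $C$ depend only on $f$, and $c$ is chosen small in terms of them.

\smallskip\noindent\textbf{Step 1.} \emph{Preparation.}
Let $\Gamma$ be a small compact connected neighborhood of $x^*$ in $\{\phi=0\}$. Since $\nabla f_\pm$ is not parallel to $\nabla\phi$, the interval $I_\pm=f_\pm(\Gamma)$ contains $f_\pm(x^*)$ in its interior. Let $M$ be the maximum of $|h'|$ on $I_+\cup I_-$, and let $M'$ be its maximum on a $C\delta$-neighborhood of this set. Proposition~\ref{prop:Er} gives $M'\le M+C\delta N^{5/2}M'$. Hence $|h'|\le2M$ and $|h''|\le CN^{5/2}M$ on that neighborhood.

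Put $\theta=\delta^{-d}\|g+h\circ u\|$. By Chebyshev's inequality, the set
\[
X=\{|u-f|>\delta^2\}\cup\{|g+h\circ u|>\theta\}
\]
has measure at most $2\delta^{2d}$. Fix any point and any spherical cap of directions of radius $1/5$. By polar coordinates, some line through that point with direction in the cap meets $X$ in length at most $C|X|^{1/d}\le C\delta^2$.

\smallskip\noindent\textbf{Step 2.} \emph{The state branch is nearly constant.}
Fix $z\in\Gamma$ and let
\[
w=h'(f_+(z))\nabla f_+(z)-h'(f_-(z))\nabla f_-(z).
\]
On some cap of radius $1/5$ we have both $v\cdot\nabla\phi(z)\ge\frac12|\nabla\phi(z)|$ and $|v\cdot w|\ge\frac12|w|$. Choose $v$ in this cap as in Step 1, and put $G(t)=-g(z+tv)$. For $0<\pm t\le\delta$, outside a set of length $C\delta^2$, Taylor's formula gives
\[
G(t)=a_\pm+b_\pm t+O(\eta),\qquad\eta=\theta+N^{5/2}\delta^2M,
\]
where $a_\pm=h(f_\pm(z))$ and $b_+-b_-=v\cdot w$.

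Let $s=\delta/(200N^2)$ and $D(t)=G(t+s)-2G(t)+G(t-s)$. The three translates of the exceptional set have total length at most $s/2$. So $D=O(\eta)$ on $[-\delta/2,\delta/2]$ outside a set of length $5s/2$, and \eqref{remez} gives $|D|\le CN\eta$ on that interval. On at least half of $(0,s)$ we also have
\[
D(t)=a_--a_++(b_--b_+)(t-s)+O(\eta).
\]
Comparing two such points at distance at least $s/4$ yields $|w|\le CN^3\eta/\delta$. The gradients $\nabla f_\pm$ are uniformly independent on $\Gamma$, so the same bound holds for $|h'(f_\pm(z))|$. Maximizing over $z$ gives $M\le CN^3\theta/\delta+CN^{11/2}\delta M$, and therefore $M\le CN^3\theta/\delta$.

\smallskip\noindent\textbf{Step 3.} \emph{The input branch is nearly constant.}
In a fixed neighborhood of $x^*$, at points outside $X$ with $\pm\phi>0$, we have $u\in I_\pm$. At such points $|g+h(f_\pm(x^*))|\le\theta+CM$. If $U$ is small, every $x\in U$ with $\pm\phi(x)\ge0$ is the vertex of a cone of fixed size lying in that neighborhood and on that side. Applying \eqref{remez} on a ray chosen as in Step 1 gives
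\[
|g(x)+h(f_\pm(x^*))|\le CN(\theta+M).
\]
At $x=x^*$ both signs are allowed, so $|h(f_+(x^*))-h(f_-(x^*))|$ obeys a bound of the same form. With $I$ the interior of $I_-$, we obtain $|g(x)+h(y)|\le CN^4\theta/\delta\le\theta/\delta^2$ on $U\times I$.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:grow}.}
Suppose the series converges. Then $\eps_\ell\to0$, and Lemma~\ref{lem:nik2} applies to block $\ell$ with $u=u_{\ell-1}$ for all large $\ell$. Choose $y_0\in I$ strictly between $f_-(x^*)$ and $f_+(x^*)$, take $\kappa$ small, and shrink $U$. Since $\|u_\ell-u_{\ell-1}\|\le2\eps_{\ell-1}$, we get $\mu_\ell\le C(W_\ell+\Lambda_\ell)^{6(d+2)}\eps_{\ell-1}$. This contradicts Lemma~\ref{lem:freeze}.\qed

\section{Convex Training: Learning Piecewise-Smooth Functions}\label{sec:convex}

The obstruction above arises because every layer is asked to approximate $f$. We now drop this requirement. We learn an algebraic equation for $f$, which is a convex problem, and use the depth to solve it.

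\begin{definition}\label{def:class}
Let $m,J\ge1$ be integers, $0<\alpha\le1$ and $B\ge1$. The class $\mathcal P(m,J,\alpha,B)$ consists of the pairs $(f,\rho)$, with $f:\Omega\to[-1,1]$ and $\rho$ a probability measure on $\Omega$, such that:
\begin{itemize}
\item[(i)] there are functions $\phi_1,\dots,\phi_J$ and $f_s$, $s\in\{\pm1\}^J$, of norm at most $B$ in $C^m(\R^d)$, with $f=f_s$ wherever $(\sgn\phi_1,\dots,\sgn\phi_J)=s$;
\item[(ii)] the product $\phi=\phi_1\cdots\phi_J$ satisfies $\rho(|\phi|\le t)\le Bt^\alpha(\log(e/t))^{J-1}$ for $0<t\le1$.
\end{itemize}
\end{definition}

Condition (ii) is a margin condition in the sense of \cite{AT}. Suppose $\rho$ has a bounded density and each $\nabla\phi_j$ is nonzero on $\{\phi_j=0\}$. Then (ii) holds with $\alpha=1$ if the interfaces meet transversally, and with $\alpha=1/J$ in any case. Neighboring pieces may agree in whole or in part. The class therefore contains corners, cusps, triple junctions, kinks, and jumps that fade to zero.

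\paragraph{Notation.}
The data are $(x_i,f(x_i))$, $1\le i\le n$, with $n\ge2$ and the $x_i$ drawn independently from $\rho$. Their empirical measure is $\rho_n$. The tolerance is $\eps=2^{-b}$ with $b$ an integer, and $k=\lceil\eps^{-1/m}\rceil$. We write $\T_K$ for the real trigonometric polynomials with frequencies $\frac\pi2\nu$, where $\nu\in\mathbb Z^d$ and $|\nu|_\infty\le K$. Constants, including the threshold $b_0$ below, depend only on $d,m,J,\alpha,B$.

We use Jackson's theorem in the following form, obtained by cutting off, periodizing and taking de la Vall\'ee Poussin means. If $\|v\|_{C^m}\le B$, there is $\tilde v\in\T_K$ with $|v-\tilde v|\le CK^{-m}$ on $\Omega$ and $\|\tilde v\|_{C^m(\R^d)}\le C$. After scaling the $\phi_j$ by a constant, we assume $|\phi_j|,|\tilde\phi_j|\le1$.

\subsection{Functions with jumps, corners and junctions}

Put $K=kb^4$. The training problem is
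\begin{equation}\label{LP}
\min_{P,Q\in\T_K}\int\mathcal L(P,Q)\,d\rho_n,\qquad
\mathcal L(P,Q)=\Big(1+\frac{|Qf-P|}{\eps}-Q\Big)_+ ,
\end{equation}
where the real and imaginary parts of the Fourier coefficients are restricted to $[-2^{b^5},2^{b^5}]$. With one slack variable per sample, this is a linear program.

\begin{theorem}\label{thm:main}
Let $(f,\rho)\in\mathcal P(m,J,\alpha,B)$ and $b\ge b_0$. Any solution of \eqref{LP} determines, through formula \eqref{F1} below, a Fourier ResNet $F$ of depth $O(b^5)$ and width $O(K^d)$ such that $|F|\le5$ and
\begin{equation}\label{mainest}
\E\,\rho\big(|F-f|>3\eps\big)\le C\Big(\eps^\alpha b^{J-1}+\frac{K^d\log n}{n}\Big).
\end{equation}
All amplitudes of $F$ are at most $1$ in modulus, and its frequencies are independent of $f$ and $\rho$.
\end{theorem}

The first term comes from a thin layer around the interfaces, and the second is the cost of sampling. We record two consequences before turning to the proof.

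\begin{corollary}[Minimax optimality]\label{cor:minimax}
For large $n$ and $b=\lceil\frac{m}{\alpha m+d}\log_2n\rceil$,
\[
\E\|F-f\|^2_{L^2(\rho)}\le C\,n^{-\frac{\alpha m}{\alpha m+d}}(\log n)^{4d+J}.
\]
Conversely, if $B$ is large enough, every estimator has mean squared error at least $c\,n^{-\alpha m/(\alpha m+d)}$ for some pair in $\mathcal P(m,J,\alpha,B)$.
\end{corollary}
\begin{proof}
The upper bound follows from \eqref{mainest}, since $|F-f|\le6$.

For the lower bound we use the construction of \cite{AT} without noise. Let $l=\lceil n^{1/(\alpha m+d)}\rceil$. Take a grid $z_1,\dots,z_{l^d}$ of spacing $1/(2l)$ in $[-1,-\frac12]^d$, and let $z_0=(1,\dots,1)$. Let $\rho$ give mass $\frac12l^{-\alpha m-d}$ to each grid point and the remaining mass to $z_0$. Fix a smooth bump $\beta$ supported in $|x|\le\frac14$ with $\beta(0)=1$. For independent random signs $\sigma_j$, put
\[
\phi_1=\beta(x-z_0)+l^{-m}\sum_{j\ge1}\sigma_j\beta(l(x-z_j)),\qquad\phi_2=\dots=\phi_J=1,\qquad f=\sgn\phi_1 .
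\]
This pair belongs to the class. Each grid point is absent from the sample with probability at least $\frac12$, and then the expected squared error there is at least $1$. The average risk is thus at least $\frac14l^{-\alpha m}$.
\end{proof}

\begin{corollary}[Spectral convergence of trained networks]
Suppose the functions $f_s$ and $\phi_j$ in Definition~\ref{def:class} are $C^\infty$. Given $p>0$, train with any $m>2pd/\alpha$ and with $b$ as in Corollary~\ref{cor:minimax}. If $N$ is the number of neurons of $F$, then
\[
\big(\E\|F-f\|_{L^2(\rho)}^2\big)^{1/2}\le C_pN^{-p}\qquad\text{and}\qquad\E\|F-f\|_{L^2(\rho)}^2\le C_p\,n^{-1+1/p}.
\]
\end{corollary}
\begin{proof}
Up to powers of $b$, we have $N\le C\eps^{-d/m}$, and the mean squared error is at most $C\eps^\alpha$. Now use $pd/m<\alpha/2$ and $d/(\alpha m+d)<1/p$.
\end{proof}

\begin{remark}
In these corollaries \eqref{LP} has size polynomial in $n$. Rounding its data to $O(b^5)$ bits changes the objective by at most $\eps$, and a solution within $O(\eps)$ of the optimum suffices for the proof. Training therefore takes polynomial time, although in extended precision. Optimality in Corollary~\ref{cor:minimax} is over all $\rho$ satisfying (ii). For uniform $\rho$ and regular interfaces, boundary estimation has the better exponent $m/(m+d-1)$ \cite{KT}, which we do not reach.
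\end{remark}

The proof of Theorem~\ref{thm:main} has three ingredients. The first shows that the optimal value of \eqref{LP} is small. Samples very near an interface cannot be fitted, and since the loss is unbounded they could dominate it. We switch them off by a common factor of $P$ and $Q$.

\begin{lemma}\label{lem:comp}
For $b\ge b_0$ there is a feasible pair $(P^*,Q^*)$, independent of the sample, with $\mathcal L(P^*,Q^*)\le2\cdot\mathbf 1_{\{|\phi|\le(4+J)\eps\}}$ on $\Omega$.
\end{lemma}
\begin{proof}
Choose $\tilde f_s,\tilde\phi_j\in\T_{Ck}$ within $\eps/4$ of $f_s,\phi_j$ on $\Omega$, and let $\tilde\phi=\prod_j\tilde\phi_j$. Following Newman, put
\[
\mathcal N(t)=\prod_{j=0}^b(t+2^{-j})^{2b}\ge0 .
\]
For $\eps\le t\le1$, every ratio $|2^{-j}-t|/(2^{-j}+t)$ is at most $1$, and one of them is at most $\frac13$. Hence $\mathcal N(-t)\le9^{-b}\mathcal N(t)$. Define
\[
w_s=\prod_{j=1}^J\mathcal N(s_j\tilde\phi_j),\qquad Q_0=\sum_sw_s,\qquad P_0=\sum_sw_s\tilde f_s .
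\]
Where $|\tilde\phi|\ge\eps$, each $|\tilde\phi_j|\ge\eps$, and $\tilde\phi_j$ has the sign of $\phi_j$. The weight of the correct sign pattern then exceeds every other weight by a factor $9^b$. Thus, for large $b$,
\begin{equation}\label{newman}
|Q_0f-P_0|\le(\eps/4+C9^{-b})Q_0\le\eps Q_0/2\qquad\text{where }|\tilde\phi|\ge\eps .
\end{equation}

On $[-1,1]$ we have $\mathcal N(t)\le2^{2b(b+1)}$ and $\mathcal N(|t|)\ge2^{-b^2(b+1)}$. So there is an integer $\nu=O(b^3)$ with $Q_0\ge2\cdot4^{-\nu}$ and $|Q_0f-P_0|\le4^\nu\eps$ on all of $\Omega$. Set
\[
(P^*,Q^*)=\Big(\frac{\tilde\phi}{2\eps}\Big)^{2\nu}(P_0,Q_0).
\]
These polynomials have degree $O(kb^3)$ and maximum norm $2^{O(b^4)}$ on $\R^d$, so they are feasible.

Where $|\tilde\phi|<\eps$, the common factor is at most $4^{-\nu}$, and hence $\mathcal L\le2$. Where $|\tilde\phi|\ge\eps$, \eqref{newman} gives $\mathcal L\le(1-Q^*/2)_+\le1$. This last bound vanishes where $|\tilde\phi|\ge4\eps$, because $Q^*\ge2$ there. Finally, $|\tilde\phi-\phi|\le J\eps$.
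\end{proof}

The second ingredient passes from the sample to the whole domain.

\begin{proposition}\label{prop:VC}
Let $V$ be a fixed linear space of measurable functions, of dimension $D$. Let $\mathcal A$ consist of all Boolean combinations of at most four sets $\{v>0\}$ with $v\in V$. Then
\[
\E\sup_{A\in\mathcal A}\big(\rho(A)-2\rho_n(A)\big)\le\frac{CD\log n}{n}.
\]
\end{proposition}
\begin{proof}
By Sauer's lemma, $\mathcal A$ cuts out at most $\mathcal S=C(2n+1)^{4D}$ subsets of any $2n$ points. The relative deviation inequality of Vapnik and Chervonenkis (see \cite[Section 5]{BBL}) states that $\sup_A(\rho(A)-\rho_n(A))/\sqrt{\rho(A)}$ exceeds $\sqrt t$ with probability at most $4\mathcal Se^{-nt/4}$. This event occurs whenever $\rho(A)-2\rho_n(A)>t$ for some $A$. Integrate in $t$.
\end{proof}

The third ingredient is arithmetic with a scalar state. Call $\Phi:\R\to\R$ \emph{admissible} if it extends analytically to the strip $|\Im y|\le\frac12$, with $|\Phi(0)|\le a_0$ and $|\Phi'|\le a_0$ there. Here $a_0$ is an absolute constant, large enough for the maps used below. We will need the window
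\[
\chi_T(y)=\pi^{-1/2}\int_{-2T}^{2T}e^{-(y-t)^2}\,dt .
\]
It satisfies $0\le1-\chi_T\le e^{-T^2}$ on $[-T,T]$, and $|\chi_T(y)|\le e^{1/4}\chi_T(\Re y)$ in the strip.

\begin{lemma}\label{lem:chain}
Let $y_1=g_1(x)$ and $y_j=\Phi_j(y_{j-1})+g_j(x)$ for $2\le j\le L$, with admissible $\Phi_j$. Suppose that $L\le T$ and that all $|y_j|\le T$ on $\Omega$. Then a Fourier ResNet with the same input branches approximates $y_L$ uniformly within $e^{-T}$. Its state branches have width $O(T^3)$, amplitudes at most $1$, and frequencies depending only on $T$.
\end{lemma}
\begin{proof}
Let $T'=CT$, and let $h=\Phi_j-\mathrm{id}$. The $6T'$-periodization of $\chi_{T'}h$ is analytic and $O(T')$ in the strip. On $[-T',T']$ it differs from $h$ by $O(T'e^{-T'^2})$. Its $l$th Fourier coefficient is $O(T'e^{-\pi|l|/(6T')})$, so $O(T'^2)$ terms approximate $h$ within $e^{-T'}$ on $[-T',T']$. Repeating each neuron $O(T')$ times brings the amplitudes below $1$.

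The errors in the states obey $\delta_j\le a_0\delta_{j-1}+e^{-T'}$ as long as the states lie in $[-T',T']$. For large $C$, induction gives $\delta_j\le e^{-T}$, and the states remain in that interval.
\end{proof}

Let $R(y)=\sgn(y)\sqrt{|y|}$. Note that $|R(y)-R(y')|\le\sqrt{2|y-y'|}$.

\begin{lemma}\label{lem:root}
For each integer $q\ge1$ there are compositions $R_q$ and $A_q$ of $O(q)$ admissible maps such that, for $|y|\le2$, all intermediate values are $O(q)$ and
\[
|R_q(y)-R(y)|\le2^{1-q},\qquad|A_q(y)|\le4 .
\]
Moreover, $|A_q(y)-2^qy|\le2^{-q}$ whenever $|2^qy|\le2$.
\end{lemma}
\begin{proof}
For $\frac12\le\lambda\le2$, the maps $\lambda y$, $\asinh y$ and $\Theta_\lambda(y)=\asinh(\lambda\sinh y)$ are admissible. For the last one, note that $\lambda\sinh y$ is imaginary in the strip only when $\Re y=0$, and then its modulus is at most $2\sin\frac12<1$. Also, $|\Theta_\lambda'|\to1$ as $|\Re y|\to\infty$.

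Apply $\asinh$, then apply $\Theta_2$ a total of $2q+1$ times, and then halve. The result is $v=\frac12\asinh(2\cdot4^qy)$. The number $w=\sinh v$ satisfies $w\sqrt{1+w^2}=4^qy$. Hence $|w|\le2^q\sqrt{|y|}$ and $|w-2^qR(y)|\le1$. Now apply $\Theta_{1/2}$ a total of $2q$ times, and double $q$ times. This gives
\[
R_q(y)=2^q\asinh(4^{-q}w),
\]
and the first estimate follows from $|\asinh t-t|\le|t|^3/6$.

For $A_q$, let $T=2q$ and $\Psi(y)=\int_0^{2y}\chi_T$. This map is admissible. On $\R$ it is $2$-Lipschitz and bounded by $2T$, and $|\Psi(y)-2y|\le Te^{-T^2}$ for $|2y|\le T$. Multiply by $q$, apply $\Psi$ a total of $q$ times, and divide by $q$. Each of the two scalings takes at most $q$ admissible steps. The output is bounded by $4$. If $|2^qy|\le2$, its error is at most $2^{q+1}e^{-4q^2}\le2^{-q}$.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:main}.}
Let $(P,Q)$ solve \eqref{LP}, and let $X=\{\mathcal L(P,Q)>\frac12\}$.

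\smallskip\noindent\textbf{Step 1.} \emph{The exceptional set is small.}
Optimality and Lemma~\ref{lem:comp} give $\rho_n(X)\le4\rho_n(|\phi|\le(4+J)\eps)$. By (ii), $\E\rho_n(X)\le C\eps^\alpha b^{J-1}$. The set $X$ is the union of the two sets $\{\frac12\pm(Qf-P)/\eps-Q>0\}$. Proposition~\ref{prop:VC} with $V=f\T_K+\T_K$ therefore bounds $\E\rho(X)$ by the right-hand side of \eqref{mainest}. Outside $X$ we have $\frac12+|Qf-P|/\eps\le Q$, and hence
\begin{equation}\label{good}
Q\ge\tfrac12,\qquad|P/Q-f|\le\eps .
\end{equation}

\smallskip\noindent\textbf{Step 2.} \emph{The network.}
Divide $P$ and $Q$ by $Z=2^{b^5+2}(2K+1)^d$, keeping their names. The moduli of the Fourier coefficients of each now sum to at most $\frac12$. Let $q=\lceil\log_2(16Z/\eps)\rceil=O(b^5)$, and define
\begin{equation}\label{F1}
F^\circ=A_q\Big(R_{2q}\big(Q^2+2^{1-q}P\big)-Q\Big).
\end{equation}
This is a chain as in Lemma~\ref{lem:chain}, with $T=O(q)$. Its only nonzero input branches are $Q^2+2^{1-q}P\in\T_{2K}$ and $-Q$, and their amplitudes are at most $1$. The lemma provides a Fourier ResNet $F$ of the stated size with $|F-F^\circ|\le\eps$. By Lemma~\ref{lem:root}, $|F|\le5$.

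\smallskip\noindent\textbf{Step 3.} \emph{Division by means of a square root.}
Outside $X$, \eqref{good} gives $Q\ge1/(2Z)$ and $|P/Q|\le2$. So $t=2^{1-q}P/Q^2$ satisfies $|t|\le\eps/2$. Since $|\sqrt{1+t}-1-t/2|\le t^2/4$ for $|t|\le\frac12$,
\[
\Big|2^q\Big(\sqrt{Q^2+2^{1-q}P}-Q\Big)-\frac PQ\Big|\le\Big|\frac PQ\Big|\frac{|t|}2\le\frac\eps2 .
\]
The errors of $R_{2q}$ and $A_q$ add at most $3\cdot2^{-q}\le\eps/4$. Thus $|F^\circ-f|\le2\eps$ and $|F-f|\le3\eps$ outside $X$.\qed

\subsection{Functions with a single interface}

When $J=1$, the depth can be made logarithmic, as in \cite{DMR}, and the large coefficients in \eqref{LP} can be avoided. This case covers every piecewise-$C^m$ function on an interval with finitely many unknown breakpoints. It also covers any finite family of disjoint smooth closed interfaces.

The starting point is the identity $(f-f_+)(f-f_-)=0$, which is linear in the sum and the product of the two pieces. Let $H^m$ be the Sobolev space of $4$-periodic functions. We first solve the ridge regression
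\begin{equation}\label{ridge}
\min_{M\in\T_k,\ P\in\T_{2k}}\int(f^2-2Mf+P)^2\,d\rho_n+\eps^2\big(\|M\|_{H^m}^2+\|P\|_{H^m}^2\big).
\end{equation}
Put $r=f-M$ and $Q=M^2-P$, so that $r^2\approx Q$. We then learn the sign of $r$ with the support vector machine
\begin{equation}\label{svm}
\min_{\psi\in\T_{4k}}\int(\eps r^2-r\psi)_+\,d\rho_n+\eps^2\|\psi\|_{H^m}^2 .
\end{equation}
Finally, we draw a bias $\xi$ uniformly from $[-\eps^2,\eps^2]$.

\begin{theorem}\label{thm:one}
Let $(f,\rho)\in\mathcal P(m,1,\alpha,B)$ with $m>d/2$, and let $b\ge b_0$. The solutions of \eqref{ridge} and \eqref{svm} determine, through formula \eqref{F2} below, a Fourier ResNet $F$ of depth $O(\log\eps^{-1})$ and width $O(k^d)$ such that
\[
\E\|F-f\|^2_{L^2(\rho)}\le C\Big(\eps^\alpha\log\frac1\eps+\frac{k^d\log n}{n}\Big).
\]
The amplitudes are bounded by $C$, and the frequencies are independent of $f$ and $\rho$.
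\end{theorem}

With $b$ as in Corollary~\ref{cor:minimax}, this is the minimax rate up to a single factor $\log n$, and the error decays exponentially in the depth.

The difficulty is that \eqref{ridge} does not identify the pieces. The function $M$ need not be close to $\frac12(f_++f_-)$, and $r$ may change sign away from the interface. The next lemma shows that the sign of $r$ is learnable nonetheless. Recall that for $m>d/2$ the space $H^m$ is an algebra, and its norm bounds the $\ell^1$-norm of the Fourier coefficients.

\begin{lemma}\label{lem:sign}
Let $M\in\T_k$ and $Q\in\T_{2k}$ have $H^m$-norms $O(1)$. Put $r=f-M$ and $e=r^2-Q$. There is $\psi^*\in\T_{4k}$ with $\|\psi^*\|_{H^m}\le C$ such that, on $\Omega\cap\{\phi\ne0\}$,
\[
(\eps r^2-r\psi^*)_+\le C\eps\min(1,\eps/|\phi|)+Ce^2 .
\]
\end{lemma}
\begin{proof}
Take Jackson approximations $\tilde f_\pm,\tilde\phi\in\T_k$ with errors at most $C_0\eps$. Put
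\[
\sigma=\sgn\phi,\qquad E=\tfrac12(\tilde f_++\tilde f_-)-M,\qquad H=\tfrac12(\tilde f_+-\tilde f_-).
\]
Then $\tilde r:=E+\sigma H=r+O(\eps)$ and $\tilde e:=\tilde r^2-Q=e+O(\eps)$. Define
\[
\psi^*=E^3+\tilde\phi H^3+\tfrac12(E+\tilde\phi H)(Q-E^2-H^2)\in\T_{4k}.
\]
Its $H^m$-norm is bounded. Since $Q-E^2-H^2=2\sigma EH-\tilde e$, we have the identity
\begin{equation}\label{identity}
\psi^*=\tilde r\,(E^2+\sigma\tilde\phi H^2)-\tfrac12(E+\tilde\phi H)\,\tilde e .
\end{equation}
Let $w=E^2+|\tilde\phi|H^2$. Then $w\le C$, $(E+\tilde\phi H)^2\le2w$, and $w\ge\frac12|\tilde\phi|\tilde r^2$.

Suppose first that $|\phi|\ge2C_0\eps$. Then $\sigma\tilde\phi=|\tilde\phi|\ge|\phi|/2$, and \eqref{identity} gives $\psi^*=rw+O(\sqrt w\,(|e|+\eps))$. By Young's inequality,
\[
r\psi^*\ge\tfrac12r^2w-C(e^2+\eps^2)\ge\tfrac1{16}|\phi|r^4-C(e^2+\eps^2).
\]
The claim follows from $\eps r^2-\frac1{16}|\phi|r^4\le4\eps^2/|\phi|$ and $|\phi|\le1$.

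If $|\phi|<2C_0\eps$, replacing $\sigma\tilde\phi$ by $|\tilde\phi|$ in \eqref{identity} costs $O(\eps)$. The same computation gives $r\psi^*\ge-C(e^2+\eps)$, which suffices.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:one}.}

\smallskip\noindent\textbf{Step 1.} \emph{The ridge regression.}
The pair $(\frac12(\tilde f_++\tilde f_-),\tilde f_+\tilde f_-)$ has residual $(f-\tilde f_+)(f-\tilde f_-)=O(\eps)$. So the optimal value of \eqref{ridge} is $O(\eps^2)$. Hence $M$ and $Q$ are bounded in $H^m$, and $\int e^2d\rho_n\le C\eps^2$ for $e=r^2-Q$. In particular, $r$ and $e$ are bounded on $\Omega$.

\smallskip\noindent\textbf{Step 2.} \emph{The classifier.}
Let $\zeta=\int\min(1,\eps/|\phi|)\,d\rho_n\in[\eps,1]$. By (ii),
\[
\E\zeta\le\eps+C\int_\eps^1(\eps/t)^\alpha\,dt\le C\eps^\alpha b .
\]
By Lemma~\ref{lem:sign}, the optimal value of \eqref{svm} is at most $C\eps\zeta$. With $X=\{r\psi<\eps r^2/2\}$, it follows that
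\[
\|\psi\|_{H^m}\le C\eps^{-1/2},\qquad\int_Xr^2\,d\rho_n\le C\zeta .
\]

\smallskip\noindent\textbf{Step 3.} \emph{From the sample to the domain.}
For every $t>0$, the sets $\{|e|>t\}$ and
\[
X\cap\{r^2>t\}=\bigcup_\pm\Big(\{\pm r>\sqrt t\}\cap\{\pm(\eps r/2-\psi)>0\}\Big)
\]
belong to the class in Proposition~\ref{prop:VC}, with $V=\R f^2+f\T_k+\T_{4k}$. Integrating over the bounded range of $t$ gives
\begin{equation}\label{pop}
\E\int\big(r^2\mathbf 1_X+|e|\big)\,d\rho\le C\Big(\eps^\alpha b+\frac{k^d\log n}n\Big).
\end{equation}

\smallskip\noindent\textbf{Step 4.} \emph{The network.}
Let $\psi_0$ be $\psi+\xi$ divided by one plus the $\ell^1$-norm of its Fourier coefficients. Fix a constant $Z$, a power of $4$, with $|Q|\le Z$. We use the sign iteration
\[
S_1(y)=\sin(\pi y/2),\qquad S_{\ell+1}=S_\ell+\pi^{-1}\sin(\pi S_\ell).
\]
By \cite[Theorem 1 and Lemma 3]{DMR}, it satisfies $|S_\ell|\le1$ and $|S_\ell(y)-\sgn y|\le(1-|y|)^{2^{\ell-1}}$ on $[-1,1]$. Define
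\begin{equation}\label{F2}
Y=-\cos\Big(\frac\pi2S_{4b}(\psi_0)+\frac{\eps^2Q}{Z}\Big),\qquad F^\circ=M+\sqrt Z\,A_b\big(R_{2b}(Y)\big).
\end{equation}
This is a chain of $O(b)$ admissible maps, with input branches $\psi_0$, $\eps^2Q/Z$ and $M$. Lemma~\ref{lem:chain} provides a Fourier ResNet $F$ with the stated size, amplitudes and frequencies. It satisfies $|F-F^\circ|\le\eps$ and $|F|\le C$.

\smallskip\noindent\textbf{Step 5.} \emph{Error estimate.}
For each $x$, the probability over $\xi$ that $|\psi(x)+\xi|<\eps^3$ is at most $\eps$. Such points contribute $O(\eps)$ to the expected squared error.

At all other points $|\psi_0|\ge c\eps^{7/2}$, so $S_{4b}(\psi_0)=\tau+O(\eps^3)$ with $\tau=\sgn(\psi+\xi)$. Then $Y=\eps^2(\tau Q/Z+O(\eps))$. Lemma~\ref{lem:root} and the H\"older continuity of $R$ give
\[
F=M+\tau R(Q)+O(\sqrt\eps)=M+\tau|r|+O\big(\sqrt\eps+\sqrt{|e|}\big).
\]
If $x\notin X$ and $|r|>2\eps$, then $\sgn(r)\psi>\eps^2$, and so $\tau|r|=r$. In all cases, therefore,
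\[
|F-f|^2\le C\big(r^2\mathbf 1_X+|e|+\eps\big),
\]
and \eqref{pop} completes the proof.\qed

\section{Conclusions}\label{sec:end}

Spectral accuracy for discontinuous functions can be reached by training Fourier residual networks, in any dimension and without knowledge of the singular set. In the networks obtained here, two or three input branches carry everything that is learned, and the remaining blocks solve an algebraic equation. Block-by-block training instead requires each layer to approximate the target, and for typical jumps this prevents spectral convergence.

Several questions remain. Our samples are exact, and we do not know whether a convex method attains the minimax rate under statistical noise. It is also open whether logarithmic depth suffices at junctions, and whether the exponent $m/(m+d-1)$ can be reached for uniform sampling. The barriers of Section~\ref{sec:greedy} are asymptotic statements about one run, so they allow a fast initial phase whose length grows with the width. Finally, the two algorithms have not been tested numerically.

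\end{document}
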